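# The Last Iterate of the Subgradient Extragradient-Halpern Method: A Sharp Unconstrained Rate and a Polynomial Loss Caused by the Half-Space

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the worst-case residual of the subgradient extragradient-Halpern method for monotone, $\gamma$-Lipschitz variational inequalities, with any constant stepsize $\lambda\in(0,1/\gamma)$. For the anchoring coefficients $1/(k+2)$, the best of the first $n$ iterates has residual $O(1/n)$, but the last one need not. Without constraints, its worst-case residual has exact order $\sqrt{\log n}/n$. On a linear subspace it can be as large as $n^{-1+\delta}$, where $\delta>0$ depends only on $\lambda\gamma$. The latter bound holds for infinitely many $n$ whatever anchoring coefficients are prescribed. For the coefficients $1/(k+2)$, the polynomial loss on these problems disappears when the half-space projection is replaced by the projection onto the subspace. The examples depend on $n$ and have dimension $O(n)$.

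**Keywords** Monotone variational inequalities · Subgradient extragradient-Halpern method · Last-iterate rate · Lower bounds

**Mathematics Subject Classification (2020)** 47H05 · 65K15 · 90C33

## 1 Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $C\subset H$ and a $\gamma$-Lipschitz mapping $G:H\to H$. We write $\mathrm{Sol}(C,G)$ for the set of solutions of the variational inequality

$$\text{Find } x^*\in C \text{ such that } \langle G(x^*),x-x^*\rangle\ge 0\quad\forall x\in C. \tag{1}$$

Korpelevich's extragradient method [11] for (1) projects onto $C$ twice per iteration. Censor et al. [5] showed that a half-space can take the place of $C$ in the second projection. Kraikaew and Saejung [12] added Halpern's anchoring [8] and obtained the scheme

$$\begin{cases} y^k=P_C(x^k-\lambda G(x^k)),\\ T_k=\{w\in H:\langle x^k-\lambda G(x^k)-y^k,\,w-y^k\rangle\le0\},\\ x^{k+1}=\alpha_kx^0+(1-\alpha_k)P_{T_k}(x^k-\lambda G(y^k)).\end{cases} \tag{2}$$

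Suppose that $G$ is monotone, (1) is solvable, $0<\lambda\gamma<1$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$. Then $x^k$ converges strongly to the solution nearest to $x^0$. Anh [1] extended the scheme to bilevel problems with a strongly monotone upper level $F$ and a pseudomonotone lower level, and recovered (2) as the case $F(x)=x-x^0$ [1, Corollary 2]. These theorems give no rate.

Rates for (1) are usually stated for the residual

$$r(x)=\|x-P_C(x-\lambda G(x))\|.$$

For monotone $G$, the last iterate of Korpelevich's method has residual $O(1/\sqrt n)$ [3, 7]. With $\alpha_k=1/(k+2)$, Halpern's iteration for a nonexpansive mapping has residual $O(1/n)$ [14], and Diakonikolas [6] obtained this rate for (1) up to a logarithm. The anchored extragradient methods of Yoon and Ryu [19], Lee and Kim [13] and Cai et al. [4] attain $O(1/n)$ at the last iterate, which is the optimal order [19]. In those methods the anchor also enters the computation of $y^k$, and no half-space is used. Negative last-iterate results for single-step primal methods appear in [18], but they do not cover extragradient steps.

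It is therefore natural to ask whether the convergence theorem for (2) can be strengthened to $r(x^n)=O(1/n)$. We show that it cannot. For monotone $G$ and each fixed $c=\lambda\gamma\in(0,1)$, we prove the following worst-case statements.

- With $\alpha_k=1/(k+2)$ and any $C$, the rate $O(1/n)$ holds in a mean-square sense, and the last iterate has residual $O(n^{-a})$ for an explicit $a=a(c)>1/2$.
- With $\alpha_k=1/(k+2)$ and $C=H$, the exact order for the last iterate is $\sqrt{\log n}/n$.
- When $C$ is a linear subspace, the last iterate can have residual of order $n^{-1+\delta}$ with $\delta=\delta(c)>0$. This happens for infinitely many $n$ for every sequence $\{\alpha_k\}$, and for all large $n$ if $\alpha_k=1/(k+2)$.

On subspaces, with a feasible start and $\alpha_k=1/(k+2)$, Korpelevich's second projection retains the rate $\sqrt{\log n}/n$. The half-space thus costs a power of $n$. To our knowledge, neither this separation nor the exact unconstrained rate was known. Logarithmic last-iterate losses are familiar for the subgradient method in nonsmooth minimization [9, 16, 21], whereas here $G$ is Lipschitz continuous.

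Section 2 contains two auxiliary lemmas. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 draws two consequences.

## 2 Preliminaries

We denote by $N_C$ the normal cone of $C$. If $G$ is monotone and continuous on $H$, then $A=G+N_C$ is maximal monotone, its zeros form $\mathrm{Sol}(C,G)$, and $(I+A)^{-1}$ is nonexpansive and defined on all of $H$ (see [2]). Complex Hilbert spaces are regarded as real ones by taking the real part of the inner product. The imaginary unit is $\mathrm i$.

Finite data that satisfy the monotonicity and Lipschitz inequalities need not extend to a mapping with both properties [15]. We use instead the following standard consequence of Kirszbraun's theorem [10], which states that a Lipschitz mapping from a subset of $H$ to $H$ extends to $H$ with the same constant.

**Lemma 1** *Let $\theta>0$ and put*

$$\mathcal Q(x,g)=\langle g,x\rangle-\frac{\|g\|^2}{4\theta}.$$

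*Suppose that a family of pairs $(x_i,g_i)\in H\times H$ satisfies $\mathcal Q(x_i-x_j,g_i-g_j)\ge0$ for all $i,j$. Then there is a monotone, $4\theta$-Lipschitz mapping $S:H\to H$ with $S(x_i)=g_i$ for all $i$.*

*Proof* The hypothesis says exactly that $x_i\mapsto g_i-2\theta x_i$ is well defined and $2\theta$-Lipschitz. Extend this mapping to $H$ and add $2\theta I$. □

The next lemma concerns a variant of the potential used in [6, 19].

**Lemma 2** *Let $A$ be a monotone set-valued operator with $0\in A(x^*)$. Put $R=\|x^*\|$ and*

$$\Phi(W,p)=\|W\|^2+2\langle W,p\rangle+2R^2.$$

*Let $t>0$ and $W\in tA(p)$.*

(i) *We have $\Phi(W,p)\ge(\|W\|-R)^2+R^2\ge\frac12\|W\|^2$.*

(ii) *If $W'\in(t+1)A(p')$ and $V=tp-(t+1)p'$, then*

$$\Phi(W',p')\le\Phi(W,p)-\|W-V\|^2+\|W'-V\|^2.$$

*Proof* Monotonicity gives $\langle W,p\rangle\ge\langle W,x^*\rangle\ge-R\|W\|$, which proves (i).

Since $p+V=(t+1)(p-p')$ and $p'+V=t(p-p')$, monotonicity also gives $\langle W,p+V\rangle\ge\langle W',p'+V\rangle$. Now (ii) follows from

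$$\Phi(W,p)-\|W-V\|^2=2\langle W,p+V\rangle-\|V\|^2+2R^2$$

and the same identity for $(W',p')$. □

## 3 The Algorithm and Its Rate of Convergence

We work under two assumptions.

- (A₁) $G$ is monotone and $\gamma$-Lipschitz on $H$, and $c=\lambda\gamma\in(0,1)$.
- (A₂) $\mathrm{Sol}(C,G)\neq\emptyset$.

Let $x^*$ be the solution nearest to $x^0$, and let $R=\|x^0-x^*\|$. Replacing $(G,\lambda)$ by $(\lambda G,1)$ changes neither the iterates nor $r$. In all proofs we therefore take $\lambda=1$ and $\gamma=c$. Constants in $O(\cdot)$ depend only on $c$.

---

**Algorithm 1** ([12], [1, Corollary 2])

*Initialization.* Fix $x^0\in H$ and $\{\alpha_k\}\subset(0,1)$.

*Iteration $k\ge0$.* With $T_k$ as in (2), set

$$y^k=P_C(x^k-\lambda G(x^k)),\qquad z^k=P_{T_k}(x^k-\lambda G(y^k)),\qquad x^{k+1}=\alpha_kx^0+(1-\alpha_k)z^k.$$

---

The following lemma records that $z^k$ is an inexact proximal step in the sense of Solodov and Svaiter [17].

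**Lemma 3** *Let $A=\lambda G+N_C$ and $v^k=x^k-z^k$. Then $v^k\in A(y^k)$ and*

$$\|y^k-z^k\|\le c\,r(x^k),\qquad (1-c)r(x^k)\le\|v^k\|\le(1+c)r(x^k),\qquad r(y^k)\le\|v^k\|. \tag{3}$$

*Moreover, $\|x^k-x^*\|$, $\|y^k-x^*\|$ and $\|v^k\|$ are $O(R)$.*

*Proof* The vector $x^k-G(y^k)-z^k$ is a nonnegative multiple of $x^k-G(x^k)-y^k\in N_C(y^k)$. Hence $v^k\in A(y^k)$, that is, $y^k=P_C(y^k-G(y^k)+v^k)$. We also have $y^k=P_{T_k}(x^k-G(x^k))$ and $r(x^k)=\|x^k-y^k\|$. Since projections are nonexpansive, (3) follows.

From $\langle v^k,y^k-x^*\rangle\ge0$ we obtain

$$\|x^k-x^*\|^2-\|z^k-x^*\|^2\ge\|x^k-y^k\|^2-\|y^k-z^k\|^2\ge(1-c^2)r(x^k)^2.$$

By induction $\|x^k-x^*\|\le R$. Thus $r(x^k)=O(R)$, which gives the remaining bounds. □

*Remark 1* By (3), $r(y^k)\le(1+c)r(x^k)$. We state upper bounds for $r(x^n)$ and lower bounds for $r(y^n)$, so each of them applies to both sequences.

**Theorem 1** *Suppose that (A₁) and (A₂) hold and that $\alpha_k=1/(k+2)$. Put $\kappa=(1+2c)/(1-c)$. Then, for all $n\ge1$:*

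(i) *$\sum_{k=0}^n(k+1)^2r(x^k)^2=O(nR^2)$, and hence $\min_{k\le n}r(x^k)=O(R/n)$;*

(ii) *$r(x^n)=O\big(R\,n^{-(1+\kappa^{-2})/2}\big)$;*

(iii) *if $C=H$, then $r(x^n)=O\big(R\sqrt{\log(n+1)}/n\big)$.*

The proof compares the iterates with an exact Halpern iteration, as in [20]. The comparison is restarted at intermediate indices, in the spirit of the suffix argument of [16].

*Proof* Translate so that $x^0=0$. Then $(k+2)x^{k+1}=(k+1)z^k$. Put

$$V^k=(k+1)v^k,\qquad E^k=(k+1)(y^k-z^k),\qquad \rho_k=(k+1)r(x^k),\qquad \Phi_k=\Phi(V^k,y^k).$$

By Lemmas 2 and 3,

$$\rho_k=\|V^k-E^k\|,\qquad \|E^k\|\le c\rho_k,\qquad \rho_k^2=O(\Phi_k). \tag{4}$$

We proceed in four steps.

**Step 1** *Comparison with an exact iteration started at an index $j$.*

Set $p^j=y^j$ and $W^j=V^j$. For $k>j$, define

$$p^k=(I+A)^{-1}\Big(\frac{k}{k+1}p^{k-1}\Big),\qquad W^k=kp^{k-1}-(k+1)p^k\in(k+1)A(p^k).$$

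The resolvent is nonexpansive and fixes $x^*$, so $\|p^k\|=O(R)$. Lemma 2(ii) gives

$$\Phi(W^k,p^k)+\sum_{i=j+1}^k\|W^i-W^{i-1}\|^2\le\Phi_j. \tag{5}$$

By Lemma 2(i), it follows that

$$\|W^k\|^2\le2\Phi_j,\qquad \|W^k\|\le R+\sqrt{\Phi_j}\le(1+c)\rho_j+O(R). \tag{6}$$

Let $\Delta^k=(k+1)(z^k-p^k)$. Then $\Delta^j=-E^j$, and $\Delta^{k-1}-\Delta^k=V^k-W^k$ for $k>j$. Monotonicity of $A$ gives $\langle V^k-W^k,\Delta^k+E^k\rangle\ge0$. Therefore

$$\|\Delta^{k-1}\|^2\ge\|\Delta^k\|^2+\|V^k-E^k-W^k\|^2-\|E^k\|^2,$$

and summation yields

$$\|\Delta^k\|^2+\sum_{i=j+1}^k\|V^i-E^i-W^i\|^2\le\sum_{i=j}^k\|E^i\|^2. \tag{7}$$

**Step 2** *Proof of (i) and (ii).*

Let $j<n$ and $s=(\sum_{k=j+1}^n\rho_k^2)^{1/2}$. By (4), (6), (7) and Minkowski's inequality,

$$s\le\sqrt{n-j}\,\big((1+c)\rho_j+O(R)\big)+c\rho_j+cs.$$

Hence $s\le\sqrt{n-j}\,(\kappa\rho_j+O(R))$. The case $j=0$ proves (i).

Since $\kappa>1$, we can choose $R'=O(R)$ so large that the numbers $\sigma_k=\rho_k+R'$ satisfy

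$$\sum_{k=j+1}^n\sigma_k^2\le\kappa^2(n-j)\sigma_j^2\qquad\forall j<n.$$

For $\Sigma_j=\sum_{k=j}^n\sigma_k^2$, this and Bernoulli's inequality give

$$\Sigma_j\ge\Big(1+\frac{1}{\kappa^2(n-j)}\Big)\Sigma_{j+1}\ge\Big(1+\frac1{n-j}\Big)^{1/\kappa^2}\Sigma_{j+1}.$$

Thus $(n+1)^{1/\kappa^2}\sigma_n^2\le\Sigma_0=O(nR^2)$, which proves (ii).

**Step 3** *If $C=H$ and $j<n$, then*

$$\sum_{k=j}^n\|E^k\|^2=O\big(\Phi_j+(n-j)R^2\big). \tag{8}$$

Here $T_k=H$ and $v^k=G(y^k)$. Put $U^k=(k+1)G(x^k)=V^k-E^k$. As $V^k=(k+1)x^k-(k+2)x^{k+1}$, Lemma 2(ii) gives

$$\Phi(U^{k+1},x^{k+1})\le\Phi(U^k,x^k)-\|E^k\|^2+\|U^{k+1}-V^k\|^2.$$

We have

$$U^{k+1}-V^k=(k+2)\big(G(x^{k+1})-G(y^k)\big)+v^k,\qquad (k+2)(x^{k+1}-y^k)=-E^k-y^k.$$

Consequently $\|U^{k+1}-V^k\|^2\le(c\|E^k\|+O(R))^2\le c\|E^k\|^2+O(R^2)$. Sum over $j\le k\le n$, using $\Phi(U^{n+1},x^{n+1})\ge0$ and $\Phi(U^j,x^j)=O(\rho_j^2+R^2)$. Together with (4), this proves (8).

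**Step 4** *Proof of (iii).*

Fix $j<n$ and put $N=n-j$, $h=\lfloor N/2\rfloor$ and $\Theta=\Phi_j/N+R^2$. We claim that

$$\min_{n-h\le k\le n}\Phi_k\le\Phi_j+O(\Theta). \tag{9}$$

By (6)–(8), for $j\le k\le n$,

$$\|W^k\|^2+\|\Delta^k\|^2+\|E^k\|^2+\sum_{i=j+1}^n\|V^i-W^i\|^2=O(N\Theta). \tag{10}$$

Summing (i) over dyadic blocks also gives $\sum_{k\ge0}\|v^k\|^2=O(R^2)$.

We average the identity

$$\begin{aligned}\Phi_k={}&\Phi(W^k,p^k)+2\langle V^k-W^k,W^k\rangle\\&+\|V^k-W^k\|^2+2\langle V^k-W^k,p^k\rangle+2\langle v^k,\Delta^k+E^k\rangle\end{aligned} \tag{11}$$

over $n-h\le k\le n$ with the weights $\pi_k=(n+1-k)/Z$, where $Z=(h+1)(h+2)/2$. These weights sum to $1$ and satisfy

$$\pi_k=O(1/N),\qquad 1/Z=O(1/N^2),\qquad \sum_{i=k}^n\pi_i\ge Z\pi_k^2/2.$$

By (10) and the Cauchy–Schwarz inequality, the second line of (11) has average $O(\Theta)$. By (5),

$$\sum_k\pi_k\Phi(W^k,p^k)\le\Phi_j-\sum_{k=n-h+1}^n\frac{Z\pi_k^2}{2}\|W^k-W^{k-1}\|^2.$$

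For the remaining term, substitute $V^k-W^k=\Delta^{k-1}-\Delta^k$ and sum by parts:

$$\begin{aligned}2\sum_k\pi_k\langle V^k-W^k,W^k\rangle={}&2\pi_{n-h}\langle\Delta^{n-h-1},W^{n-h}\rangle-\frac2Z\sum_{k=n-h}^n\langle\Delta^k,W^k\rangle\\&+2\sum_{k=n-h+1}^n\pi_k\langle\Delta^{k-1},W^k-W^{k-1}\rangle\\ \le{}&O(\Theta)+\sum_{k=n-h+1}^n\frac{Z\pi_k^2}{2}\|W^k-W^{k-1}\|^2.\end{aligned}$$

The last line uses Young's inequality and (10). Adding the three estimates proves (9).

Start from $j=0$ and repeatedly replace $j$ by an index attaining the minimum in (9). Each time, $N$ is at least halved. We therefore reach $n$ after at most $1+\log_2n$ replacements, and the reciprocals of the successive values of $N$ sum to at most $2$. Each replacement multiplies the bound on $\Phi_j$ by $1+O(1/N)$ and adds $O(R^2)$. Since $\Phi_0=O(R^2)$, we obtain $\Phi_n=O(R^2\log(n+1))$, and (4) gives (iii). □

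## 4 Lower Bounds

Fix $\lambda,\gamma>0$ with $c=\lambda\gamma<1$. Call $(C,G,x^0)$ a *normalized instance* if:

- $C$ is a linear subspace of some $\mathbb R^d$;
- $G$ is monotone and $\gamma$-Lipschitz on $\mathbb R^d$;
- $0\in\mathrm{Sol}(C,G)$ and $\lambda\|G(0)\|\le1$;
- $x^0\in C$ and $\|x^0\|=1$.

In particular, $R\le1$ for such an instance.

**Theorem 2** *Let $\alpha_k=1/(k+2)$. There is $c_1>0$, depending only on $c$, with the following property. For every sufficiently large $n$, some normalized instance with $C=\mathbb R^d$ and $d=O(n)$ satisfies*

$$r(y^n)\ge c_1\frac{\sqrt{\log n}}{n}.$$

**Theorem 3** *There are $c_2>0$ and $\delta\in(0,\frac14)$, depending only on $c$, with the following property. Let $\{\alpha_k\}\subset(0,1)$ be any sequence. For infinitely many $n$, some normalized instance with $d=O(n)$ satisfies*

$$r(y^n)\ge c_2\,n^{-1+\delta}.$$

*If $\sqrt k\,\alpha_k\to0$, this holds for every sufficiently large $n$.*

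Both examples are built in the same way. We push an affine problem with small forces that resonate with rotations at about $\log n$ frequencies. These forces alone would violate monotonicity. We restore it by an auxiliary motion in additional coordinates, which can be sustained as long as the points $x^i$ stay away from the points $y^j$. In Theorem 2 the anchor supplies a separation of order $1/n$. In Theorem 3 the half-space supplies a separation that grows with the residual, so each resonance permits a stronger one.

### 4.1 Realizing a forced run

Put $\lambda=1$ and $\theta=c/6$. Let $C_0$ be a linear subspace of a Euclidean space $H_0$, and let

$$L(p)=Kp+Dp+g_0.$$

Here $K$ is skew-symmetric with $\|K\|\le2\theta$, $D$ is symmetric with $0\le D\le\theta I$, and $g_0\perp C_0$. Write $\|p\|_D=\langle Dp,p\rangle^{1/2}$.

Let $f^0,\dots,f^n\in C_0\cap\ker D$. The *forced run* consists of the points $\bar x^k,\bar y^k$ $(0\le k\le n)$ produced by Algorithm 1 for $(C_0,L)$ when the value $L(\bar y^k)$ is replaced by $L(\bar y^k)-f^k$. The normal of $T_k$ is orthogonal to $C_0$, so this replacement simply adds $f^k$ to $z^k$.

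**Lemma 4** *There are $\varepsilon\in(0,1)$ and $M\ge1$, depending only on $\theta$, with the following property. Consider a forced run, an index $k_0<n$, and numbers $a_0=\dots=a_{k_0}=0$ and $a_{k_0+1},\dots,a_{n+1}>0$. Put $b_k=a_{k+1}/(1-\alpha_k)-a_k$. Suppose that, with all indices at most $n$:*

(a) *$|b_k|\le\varepsilon a_k$ for $k\ne k_0$;*

(b) *$\|f^k\|\le\varepsilon a_k$ and $|\langle f^k,p\rangle|\le\varepsilon^2a_k^2$ for every $k$ and every point $p$ of the run;*

(c) *$\|\bar x^i-\bar y^j\|_D\ge M\min\{a_i,a_j\}$ for all $i,j$;*

(d) *$\|\bar y^{k_0}-p\|_D\ge Mb_{k_0}$ whenever $p=0$, $p=\bar x^i$, or $p=\bar y^j$ with $j\ne k_0$.*

*Then there are a Euclidean space $\mathcal U$ of dimension at most $2n+4$ and a monotone, $c$-Lipschitz mapping $G$ on $H_0\times\mathcal U$ with $G(0)=(g_0,0)$ such that Algorithm 1, applied with $C=C_0\times\mathcal U$ and $x^0=(\bar x^0,0)$, satisfies*

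$$r(y^n)\ge\|P_{C_0}L(\bar y^n)-f^n\|.$$

*Proof* **Step 1** *The auxiliary motion.*

Consider $L^2([\theta^2,2\theta^2];\mathbb C)$ with normalized Lebesgue measure, and the unit vectors $u_k(s)=e^{\mathrm iks}$. For $i\ne j$,

$$|\langle u_i,u_j\rangle|\le\varrho:=\sup_{t\ge\theta^2/2}\frac{|\sin t|}{t}<1.$$

Hence, for real $a,a'$,

$$\|au_i-a'u_j\|^2\ge(1-\varrho)(a^2+a'^2)\qquad(i\neq j). \tag{12}$$

Put $\vartheta=\theta(1+\mathrm i)$. For every $u$ in this space,

$$\mathcal Q(u,\vartheta u)\ge\frac{\theta^3}4\|u\|^2,\qquad \mathcal Q\big((1-\vartheta)u,\,(1-e^{\mathrm is})u\big)\ge\frac{\theta^3}4\|u\|^2. \tag{13}$$

Indeed, the first expression equals $\frac\theta2\|u\|^2$. The second is the integral of $|u(s)|^2$ against

$$(1-\theta)(1-\cos s)+\theta\sin s-\frac{1-\cos s}{2\theta}\ \ge\ \frac{3\theta s}{4}-\frac{s^2}{4\theta}\ \ge\ \frac{\theta s}4\ \ge\ \frac{\theta^3}4.$$

Let $\mathcal U$ be the real span of $u_k$ and $\mathrm iu_k$ for $0\le k\le n+1$.

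**Step 2** *The data.*

We prescribe the value $0$ at the origin and, for $0\le k\le n$, the values

$$\begin{aligned} x^k=(\bar x^k,\ a_ku_k)\ &\longmapsto\ (D\bar x^k,\ \vartheta a_ku_k),\\ y^k=(\bar y^k,\ (1-\vartheta)a_ku_k)\ &\longmapsto\ \big(D\bar y^k,\ (1-e^{\mathrm is})a_ku_k\big)-(f^k,\ b_ku_{k+1}).\end{aligned} \tag{14}$$

We call $a_k$ the amplitude of the nodes $x^k$ and $y^k$, and we give the origin amplitude $0$. We now verify the hypothesis of Lemma 1.

Take two nodes with different labels, amplitudes $a,a'$ and $H_0$-components $p,p'$. Put $d_0=\|p-p'\|_D$. Let $e=\min\{a,a'\}$ if one is an $x$-node and the other a $y$-node, and $e=0$ otherwise. Let $b=b_{k_0}$ if one of them is $y^{k_0}$, and $b=0$ otherwise. By (c) and (d),

$$d_0\ge M\max\{e,b\}. \tag{15}$$

Below, $\Gamma\ge1$ is a sufficiently large constant depending only on $\theta$, and $\mu=(1-\varrho)\theta^3/4$.

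First omit the corrections $(f^k,b_ku_{k+1})$ in (14). Let $w$ be the difference of the two nodes and $g$ the difference of their values. The $H_0$-components contribute at least $\frac34d_0^2$ to $\mathcal Q(w,g)$, because $D^2\le\theta D$.

If the nodes have the same type, or if one is the origin, then (12) and (13) show that the $\mathcal U$-components contribute at least $\mu(a^2+a'^2)$. For nodes of different types, expand the quadratic form $\mathcal Q$ and apply (13) to each node. This gives the same bound up to a cross term of size at most $\Gamma aa'$. In all cases,

$$\mathcal Q(w,g)\ge\tfrac34d_0^2+\mu(a^2+a'^2)-\Gamma e(a+a').$$

Restoring the corrections adds a vector $g'$ to $g$, and changes $\mathcal Q$ by

$$\Big\langle g',\,w-\frac g{2\theta}\Big\rangle-\frac{\|g'\|^2}{4\theta}.$$

By (a) and (b), the two components of $g'$ have norms at most $\varepsilon(a+a')$ and $\varepsilon(a+a')+b$. Since $Df^k=0$, condition (b) bounds the $H_0$-part of the inner product by $2\varepsilon^2(a^2+a'^2)$. The $\mathcal U$-component of $w-g/(2\theta)$ has norm $O(a+a')$. The change therefore has absolute value at most

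$$\Gamma\big(\varepsilon(a^2+a'^2)+b(a+a')+b^2\big).$$

Choose $\varepsilon=\mu/(2\Gamma)$. Apply Young's inequality in the form $\Gamma t(a+a')\le\frac\mu4(a^2+a'^2)+2\Gamma^2t^2/\mu$ with $t=e$ and $t=b$. We obtain

$$\mathcal Q(w,g+g')\ge\tfrac34d_0^2-\Big(\Gamma+\frac{4\Gamma^2}{\mu}\Big)\max\{e,b\}^2.$$

By (15), this is nonnegative for $M^2=2(\Gamma+4\Gamma^2/\mu)$.

**Step 3** *The mapping and its iterates.*

Let $S$ be the extension of the data given by Lemma 1, and put

$$G(p,u)=(Kp+g_0,\,0)+S(p,u).$$

This mapping is monotone and $6\theta$-Lipschitz, and $G(0)=(g_0,0)$.

The points in (14) are the iterates of Algorithm 1, by induction on $k$. Indeed, the $H_0$-components of $G(x^k)$ and $G(y^k)$ are $L(\bar x^k)$ and $L(\bar y^k)-f^k$, and neither projection changes the $\mathcal U$-component. Thus the first projection gives the node $y^k$. The $\mathcal U$-component of $z^k$ is

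$$(a_k+b_k)u_{k+1}=\frac{a_{k+1}u_{k+1}}{1-\alpha_k},$$

so the anchoring step gives the node $x^{k+1}$.

Finally, $r(y^n)=\|P_CG(y^n)\|$ because $C$ is a subspace containing $y^n$. Taking the $H_0$-component gives the stated bound. □

### 4.2 A cascade of resonances

In this subsection we assume that $\sqrt k\,\alpha_k\to0$. Fix $k_1\ge1$ such that

$$(1+\varepsilon)(1-\alpha_k)\ge1+\varepsilon/2\qquad\forall k\ge k_1. \tag{16}$$

In particular, $\alpha_k\le\frac12$ for $k\ge k_1$.

Put $J=\lfloor\log_{16}n\rfloor$, so that $\sqrt n/4<4^J\le\sqrt n$. We take $n$ so large that $J\ge1$, $n-2\cdot4^J>k_1$ and $\sum_{k=n-4^J}^{n}\alpha_k\le\frac18$. For $1\le l\le J$, let

$$\omega_l=\theta2^{-l},\qquad I_l=\{k:\ n-4^l\le k<n-4^{l-1}\}.$$

The windows $I_l$ are disjoint, and $I_l$ has $\frac34\cdot4^l$ elements.

Let $X=\mathbb R\times\mathbb C^J$, with coordinates indexed by $0,\dots,J$. For a parameter $m\in(0,\theta]$, put

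$$B=\operatorname{diag}(m,\mathrm i\omega_1,\dots,\mathrm i\omega_J),\qquad \xi^0=(1,0,\dots,0).$$

Let $\beta_1,\dots,\beta_J>0$ satisfy $\beta_{l+1}\le\beta_l\le(1+\varepsilon/2)\beta_{l+1}$. For $k\in I_l$, the only nonzero coordinate of the force $f^k\in X$ is

$$f_l^k=\frac{\beta_l\,e^{-\mathrm i\omega_l(k+1)}}{(1-\alpha_k)\,4^l\omega_l}.$$

Outside the windows we set $f^k=0$. In particular, $f^n=0$.

Given $k_0<n-4^J$, set $a_k=0$ for $k\le k_0$, and

$$a_k=\frac{2\beta_l}{\theta\varepsilon}\quad(k\in I_l),\qquad a_k=\frac{a_{k+1}}{(1+\varepsilon)(1-\alpha_k)}\quad(k_0<k<n-4^J). \tag{17}$$

Also set $a_{n-1}=a_n=a_{n+1}=a_{n-2}$. Condition (a) of Lemma 4 then follows from (16) and (17).

We use two affine models. Both have the form required in Section 4.1.

*Model I.* Let $H_0=C_0=X$, $L=B$ and $\bar x^0=\xi^0$. Then $\|\xi\|_D^2=m\xi_0^2$. We write $\bar x^k=\xi^k$ and $\bar y^k=\eta^k$, and we set $\zeta^k=0$.

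*Model II.* Let $H_0=X\times X\times\mathbb R$, $C_0=X\times\{0\}\times\{0\}$, $\bar x^0=(\xi^0,0,0)$ and

$$L(\xi,\zeta,t)=(B\xi-\theta\zeta,\ \ \theta\xi+\theta^2\zeta,\ \ -1).$$

Then $\|(\xi,\zeta,t)\|_D^2=m\xi_0^2+\theta^2\|\zeta\|^2$. We identify $X$ with $C_0$ and write $\bar x^k=(\xi^k,\zeta^k,t^k)$ and $\bar y^k=(\eta^k,0,0)$.

In both models, $P_{C_0}L(\bar y^k)=B\eta^k$ and

$$\begin{aligned}\eta^k&=(I-B)\xi^k+\theta\zeta^k,\\ \xi^{k+1}&=\alpha_k\xi^0+(1-\alpha_k)\big[(I-B+B^2)\xi^k-\theta B\zeta^k+f^k\big].\end{aligned} \tag{18}$$

In Model II, the normal of $T_k$, regarded as a vector of $C_0^\perp=X\times\mathbb R$, is

$$\nu^k=\big((1-\theta^2)\zeta^k-\theta\xi^k,\ 1+t^k\big).$$

The $C_0^\perp$-component of $\bar x^k-L(\bar y^k)$ is $\nu^k+(\theta B\xi^k,0)$. Projecting onto $T_k$ therefore gives

$$(\zeta^{k+1},t^{k+1})=(1-\alpha_k)\big[(\theta B\xi^k,0)-s_k\nu^k\big],\qquad s_k=\max\Big\{-1,\ \frac{\langle(\theta B\xi^k,0),\nu^k\rangle}{\|\nu^k\|^2}\Big\}, \tag{19}$$

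with $s_k=0$ if $\nu^k=0$. In both models, $\xi_l^k=\zeta_l^k=0$ for $l\ge1$ and $k\le n-4^l$.

**Lemma 5** *The following statements hold in both models.*

(i) *Let $1\le l\le J$ and $k\le n$, and suppose that $|\zeta_l^i|\le\beta_l$ for all $i<k$. Then $\omega_l|\xi_l^k|\le\beta_l$. If also $k\ge n-4^{l-1}$, then $\omega_l|\xi_l^k|\ge\beta_l/2$.*

(ii) *If $|\zeta_l^k|\le\beta_l$ for all $k\le n$ and $1\le l\le J$, then condition (b) of Lemma 4 holds, and*

$$\|B\eta^n\|\ge\frac14\Big(\sum_{l=1}^J\beta_l^2\Big)^{1/2}.$$

*Proof* (i) Write $\omega=\omega_l$ and $w_j=\omega e^{\mathrm i\omega j}\xi_l^j/\beta_l$. Since $|1-\mathrm i\omega-\omega^2-e^{-\mathrm i\omega}|\le\omega^2$, the recursion (18) gives

$$\big|w_{j+1}-w_j-4^{-l}\mathbf 1_{I_l}(j)\big|\le(\alpha_j+\omega^2)|w_j|+\theta\omega^2\qquad(j<k).$$

We have $w_j=0$ for $j\le n-4^l$. As long as $|w_j|\le1$, the errors accumulated after that index total at most $\frac18+\theta^2+\theta^3<\frac14$. The forcing terms total at most $\frac34$, and exactly $\frac34$ once the window $I_l$ has ended. By induction $|w_k|\le1$, and $|w_k|\ge\frac12$ if $k\ge n-4^{l-1}$.

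(ii) By (i) and (18), $|\xi_l^i|$ and $|\eta_l^i|$ are at most $2\beta_l/\omega_l$ for all $i\le n$. For $k\in I_l$ and every point $p$ of the run, it follows that

$$\|f^k\|\le\frac{2\beta_l}{4^l\omega_l}\le\frac{\beta_l}{\theta}\le\varepsilon a_k,\qquad |\langle f^k,p\rangle|\le\frac{4\beta_l^2}{\theta^2}=\varepsilon^2a_k^2.$$

Finally, $\omega_l|\eta_l^n|\ge\omega_l|\xi_l^n|-\theta\omega_l\beta_l\ge\beta_l/4$ for every $l\ge1$. □

### 4.3 Proofs of the lower bounds

*Proof of Theorem 2* Use Model I with

$$m=\theta,\qquad k_0=n-2\cdot4^J,\qquad \beta_1=\dots=\beta_J=\frac{\theta\varepsilon a}{2},\qquad\text{where } a=\frac{\theta^{3/2}}{2M(n+1)}.$$

By (16) and (17), $a_k\le a$ for all $k$, and

$$b_{k_0}\le2a\,(1+\varepsilon/2)^{1-4^J}. \tag{20}$$

Since $\zeta^k=0$, Lemma 5(ii) gives condition (b). It remains to check (c) and (d).

Put $\chi=1-\theta+\theta^2\in(0,1)$. By (18), the zeroth coordinates of $\bar x^k$ and $\bar y^k$ are

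$$\tau_k=\frac{1+\chi+\dots+\chi^k}{k+1}\qquad\text{and}\qquad(1-\theta)\tau_k.$$

The numbers $(k+1)\tau_k$ increase from $1$, and

$$\tau_k-\tau_{k+1}\ge\frac{1-\chi}{(k+1)(k+2)}. \tag{21}$$

Let $i\le n$ and $k_0\le j\le n$. As $k_0/n\to1$, for large $n$ we have

$$\tau_i-(1-\theta)\tau_j\ge\tau_n\Big(1-(1-\theta)\frac{n+1}{j+1}\Big)\ge\frac{\theta}{2(n+1)}. \tag{22}$$

Thus $\|\bar x^i-\bar y^j\|_D\ge Ma$ for $j\ge k_0$. Since $a_j=0$ for $j<k_0$, condition (c) holds.

By (21) and (22), all distances in (d) are at least a positive constant times $n^{-2}$. The bound (20) tends to zero faster than any power of $n$, so (d) holds for large $n$.

Lemmas 4 and 5 now give a normalized instance with $C=\mathbb R^d$ and $d=O(n)$ for which $r(y^n)\ge\theta\varepsilon a\sqrt J/8$. This is the required bound. □

*Proof of Theorem 3* Fix $q\in(1,1+\varepsilon/2]$ so close to $1$ that

$$\frac{\theta^3\varepsilon}{16\,q\sqrt{q^2-1}}\ge M. \tag{23}$$

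Put $\delta=\log_{16}q<\frac14$ and $c_2=\sqrt{q^2-1}/(8q^2)$. We distinguish two cases.

**Case 1** *The sequence $\sqrt k\,\alpha_k$ does not tend to $0$.*

Take $C=H=\mathbb R$, $G(x)=cx$ and $x^0=1$. All iterates are positive, so $x^n\ge\alpha_{n-1}$ and $r(y^n)\ge c(1-c)\alpha_{n-1}$. For infinitely many $n$ this is at least a fixed positive multiple of $n^{-1/2}$, which eventually exceeds $c_2n^{-1+\delta}$.

**Case 2** *We have $\sqrt k\,\alpha_k\to0$.*

Let $n$ be large, and use Model II with

$$m=\frac1{2n},\qquad k_0=0,\qquad \beta_l=m\sqrt{q^2-1}\;q^{J-l}\quad(1\le l\le J).$$

Also put $\beta_0=m$ and $\tau_k=\xi_0^k$. Then

$$\sum_{l=0}^J\beta_l^2=m^2q^{2J}\le m^2\sqrt n=o(m). \tag{24}$$

**Step 1** *For $k\le n$ and $0\le l\le J$, we have*

$$|t^k|\le\tfrac12,\qquad|\zeta_l^k|\le\beta_l. \tag{25}$$

This holds for $k=0$. Suppose that it holds at all indices up to $k\le n$. By (18) and $|\theta m\zeta_0^i|\le\theta m^2$, induction on $i$ gives

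$$\tfrac12\le1-im\le\tau_i\le1\qquad(i\le k). \tag{26}$$

Together with Lemma 5(i), this shows that $|(B\xi^k)_l|\le\beta_l$ for $0\le l\le J$.

We have $\langle B\xi^k,\xi^k\rangle=m\tau_k^2$ and $\|\nu^k\|\ge\frac12$. Since $4\theta^2<\frac19$, it follows from (19) and (24) that

$$|s_k|\le4\theta\Big(\theta m+\sum_{l=0}^J\beta_l^2\Big)\le\frac m6.$$

The coordinates of the $X$-component of $\nu^k$ satisfy $|\nu_0^k|\le m+\theta$ and $|\nu_l^k|\le(1+2^l)\beta_l$ for $l\ge1$. As $m2^J\to0$, we get $|s_k\nu_l^k|\le\theta\beta_l/4$ for all $l$. The size of $n$ needed for these estimates does not depend on $k$. Hence (19) gives

$$\Big|\frac{\zeta_l^{k+1}}{1-\alpha_k}-\theta(B\xi^k)_l\Big|\le\frac{\theta\beta_l}4\qquad(0\le l\le J). \tag{27}$$

Thus $|\zeta_l^{k+1}|\le\frac54\theta\beta_l\le\beta_l$ and $|t^{k+1}|\le\frac32|s_k|\le\frac12$. This completes the induction.

In particular, (26) and (27) hold throughout the run, and Lemma 5(ii) gives condition (b).

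**Step 2** *Condition (c) holds.*

Every $\bar y^j$ lies in $C_0$, so $\|\bar x^i-\bar y^j\|_D\ge\theta\|\zeta^i\|$. Since $a_0=0$, it suffices to prove that $\theta\|\zeta^i\|\ge Ma_i$ for $1\le i\le n$.

By (26), (27) and Lemma 5(i),

$$|\zeta_{l'}^i|\ge(1-\alpha_{i-1})\frac{\theta\beta_{l'}}4\qquad\text{if } l'=0,\ \text{ or if } l'\ge1\text{ and } i-1\ge n-4^{l'-1}. \tag{28}$$

Let $i>k_1$. Define $l$ by $i\in I_l$, taking $l=J$ if $i<n-4^J$ and $l=1$ if $i\ge n-1$. Then $a_i\le2\beta_l/(\theta\varepsilon)$ by (16) and (17). The bound (28) applies to $l'=0$ and to every $l'\ge l+2$. Moreover,

$$\beta_0^2+\sum_{l'=l+2}^J\beta_{l'}^2\ge m^2q^{2(J-l-1)}.$$

Using $\alpha_{i-1}\le\frac12$ and (23), we obtain

$$\theta\|\zeta^i\|\ge\frac{\theta^2}{8}\,m\,q^{J-l-1}=\frac{\theta^3\varepsilon}{16\,q\sqrt{q^2-1}}\cdot\frac{2\beta_l}{\theta\varepsilon}\ge Ma_i.$$

For $1\le i\le k_1$, the amplitude $a_i$ is exponentially small in $n$ by (16) and (17). On the other hand, (28) gives $\theta\|\zeta^i\|\ge(1-\bar\alpha)\theta^2m/4$, where $\bar\alpha=\sup_k\alpha_k<1$. Thus (c) holds for large $n$.

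**Step 3** *Condition (d) holds.*

The number $b_0=a_1/(1-\alpha_0)$ is exponentially small in $n$. It is therefore enough to bound the distances in (d) below by a positive constant times $m^{3/2}$.

Since $\eta_0^0=1-m$, the distances from $\bar y^0$ to $0$ and to $\bar x^0$ are $\sqrt m\,(1-m)$ and $m^{3/2}$. The points $\bar x^i$ with $i\ge1$ are covered by (28).

For $j\ge1$, the relations (18) and (25)–(27) give

$$1-\tau_j\ge(1-\alpha_{j-1})(m-2m^2),\qquad |\zeta_0^j|\le\tfrac54(1-\alpha_{j-1})\theta m.$$

Consequently, for large $n$,

$$\eta_0^0-\eta_0^j=(1-m)(1-\tau_j)-\theta\zeta_0^j\ge(1-\bar\alpha)\frac m2.$$

Hence $\|\bar y^0-\bar y^j\|_D\ge(1-\bar\alpha)m^{3/2}/2$, and (d) follows.

**Step 4** *Conclusion.*

Lemma 4 gives an instance of dimension $O(n)$. It is normalized, because $x^0$ is a unit vector of $C$ and $G(0)$ is a unit vector orthogonal to $C$. By Lemma 5(ii),

$$r(y^n)\ge\frac{\beta_1}4=\frac{\sqrt{q^2-1}}{8n}\,q^{J-1}\ge c_2\,n^{-1+\delta}.$$

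This proves the theorem. □

*Remark 2* With $F(x)=x-x^0$, the instances above satisfy all the assumptions on $F$ and $G$ in [1, Theorem 1], including its weak continuity condition, since they are finite-dimensional. The lower bounds therefore apply to the bilevel algorithm of [1] with a constant stepsize and with $\mu=1$ and $\eta_k=0$ in the notation of that paper.

*Remark 3* For $\alpha_k=1/(k+2)$ and general $C$, Theorems 1 and 3 place the worst-case decay exponent between $(1+\kappa^{-2})/2$ and $1-\delta$. It thus lies strictly between $\frac12$ and $1$ for every $c\in(0,1)$, and it tends to $1$ as $c\to0$. We have not determined its exact value, and the $\delta$ given by the proof is small.

## 5 Applications

We first compare the half-space step with Korpelevich's step.

**Corollary 1** *Suppose that (A₁) and (A₂) hold, $C$ is a closed linear subspace, $x^0\in C$ and $\alpha_k=1/(k+2)$. If $P_{T_k}$ is replaced by $P_C$ in Algorithm 1, then*

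$$r(x^n)+r(y^n)=O\big(R\sqrt{\log(n+1)}/n\big).$$

*Hence, on the instances of Theorem 3, the half-space step increases the residual at iteration $n$ by a factor of order at least $n^{\delta}/\sqrt{\log n}$.*

*Proof* The modified iterates stay in $C$. They are the iterates of Algorithm 1, without constraints, for the monotone and $\gamma$-Lipschitz mapping $P_C\circ G$ on the Hilbert space $C$. The solution set is unchanged, and so is the residual on $C$. Apply Theorem 1(iii) and Remark 1. □

The instances in Section 4 depend on $n$. Without constraints, they can be combined into a single problem on which the rate $O(1/n)$ fails.

**Corollary 2** *Let $0<\lambda\gamma<1$, $\alpha_k=1/(k+2)$ and $C=H=\ell^2$. There are a monotone, $\gamma$-Lipschitz mapping $G$ with $G(0)=0$ and a point $x^0$ such that*

$$\limsup_{n\to\infty}\ \frac{n\log\log n}{\sqrt{\log n}}\;r(y^n)>0.$$

*Proof* For all large $j$, let $G_j$ and $x_j^0$ be the mapping and starting point given by Theorem 2 for $n_j=2^{2^j}$. Since these problems are unconstrained, $G_j(0)=0$. On the Hilbert sum of their spaces, put

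$$G\big((x_j)_j\big)=\big(G_j(jx_j)/j\big)_j,\qquad x^0=(x_j^0/j)_j.$$

Then $G$ is well defined, monotone and $\gamma$-Lipschitz, and $x^0\in\ell^2$. Because $T_k=H$, Algorithm 1 acts separately on each summand. Therefore $r(y^{n_j})\ge c_1\sqrt{\log n_j}/(j\,n_j)$, where $j=\log_2\log_2n_j$. □
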